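# The price of reliability in sequential work extraction from an unknown pure qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much work can be guaranteed, except with probability $\delta$, when $N$ copies of an unknown pure qubit with a degenerate Hamiltonian charge a battery one at a time. For the quasi-static feedback protocols of Lumbreras et al., under arbitrary adaptive control, we determine the exact trade-off between the work per copy and the failure exponent. Every positive exponent costs an extensive amount of work, and no positive work rate survives at exponent $1-\ln 2$. For large $N$ we also find the optimal order of the dissipation at every $\delta\le 1/2$, improving the known bound by a factor $\Omega(\ln N)$. When $\ln N\ll\ln(1/\delta)\ll N$, we find the leading constant of the realized dissipation. The proofs use logarithmic potentials and the isoperimetric inequality on the Bloch sphere.

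**Introduction**—How much work can an engine promise if it must learn its fuel while consuming it? For a known state, guaranteed work is the subject of single-shot thermodynamics [1]. Rényi divergences govern both the optimal failure exponent [2] and the value of a state to a risk-averse agent [3]. For an unknown state, collective protocols still attain the free-energy rate [4]. Their optimal exponent was posed as an open problem in [2], and Zeng [5] showed that an unknown phase between distinct energy levels can lower it.

For a pure qubit with a degenerate Hamiltonian, collective processing makes the question easy. All states $\psi^{\otimes N}$ lie in one subspace of dimension $N+1$, so $\beta^{-1}[N\ln2-\ln(N+1)]$ can be extracted without failure [1,2]. Lumbreras, Huang, Hu, Gu and Tomamichel [6] came close to this with single-copy operations and feedback from the battery. Building on a bandit algorithm [7], they bounded the cumulative dissipation by $O(\beta^{-1}\ln^2N\,\ln(N/\delta))$ with probability $1-\delta$. Later work extended the learning algorithm to qudits [8] and studied the mean work from correlated sources [9]. These results leave a question open: *what does a sequential agent have to pay for confidence?*

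We answer it for the protocols of [6]. The dissipation per copy is an explicit positive function of the failure exponent, and it consumes the entire free energy at exponent $1-\ln2$. Thus sequential and collective extraction, which differ only polylogarithmically at fixed confidence, differ extensively at every positive exponent.

**Extracting work with a guarantee**—Write $p(\psi,\phi)=|\langle\psi|\phi\rangle|^2$. In round $k$ the agent chooses a direction $\psi_k$ and an accuracy $\epsilon_k\in[0,1]$, and couples the fresh copy to a weight and a bath at inverse temperature $\beta$. We use the following result of [6], which adapts [10]. In the quasi-static limit the weight gains energy $\beta^{-1}(\ln2-\ell_k)$, where

$$
(\phi_k,\ell_k)=\begin{cases}(\psi_k,\,-\ln(1-\epsilon_k))&\text{with probability }p(\psi,\psi_k),\\(\psi_k^\perp,\,-\ln\epsilon_k)&\text{with probability }p(\psi,\psi_k^\perp).\end{cases}\tag{1}
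$$

Reading the battery reveals the outcome $\phi_k$. A *protocol* is any rule, possibly randomized and depending on $N$ and $\delta$, for choosing $(\psi_k,\epsilon_k)$ from earlier outcomes. At $\epsilon_k=1/2$ the two work values coincide, but we still grant the agent the outcome. Using $1/2-1/(4N)$ instead would reveal it at a total cost of at most $\beta^{-1}$.

The total work is $W=\beta^{-1}(N\ln2-L)$. We consider two measures of dissipation,

$$
L=\sum_{k=1}^N\ell_k,\qquad \bar L=\sum_{k=1}^N\mathrm D\big(\psi\,\big\|\,(1-\epsilon_k)\psi_k+\epsilon_k\psi_k^\perp\big).
$$

The *realized* dissipation $L$ is the energy missing from the battery, in units of $\beta^{-1}$. The quantity $\bar L$ sums the conditional means of the $\ell_k$ and is the one bounded in [6]. Let $L^*(N,\delta)$ be the infimum of all $y$ for which some protocol has $\Pr_\psi[L>y]\le\delta$ for every pure $\psi$. Define $\bar L^*(N,\delta)$ likewise.

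For a deterministic protocol, the record $x=(\phi_1,\dots,\phi_N)$ has probability $P_\psi(x)=\prod_kp(\psi,\phi_k)$, and

$$
\sum_xe^{-L(x)}=1.\tag{2}
$$

Hence at most $e^y$ records have $L\le y$. Our lower bounds average over priors that do not depend on the protocol, so they extend to randomized protocols by conditioning on the seed.

**Extracting work in the worst case**—The *potential* of a prior $\pi$ on pure states is $U_\pi(\phi)=\int\ln p(\psi,\phi)\,\pi(d\psi)$. Jensen's inequality gives

$$
\int P_\psi(x)\,\pi(d\psi)\ \ge\ \exp\sum_kU_\pi(\phi_k).\tag{3}
$$

The right side is a product over rounds, however adaptive the protocol is. For the uniform prior, $U_\pi\equiv-1$, so every record has average probability at least $e^{-N}$. By (2), at least half of the $2^N$ records yield less than $\beta^{-1}\ln2$ of work. Therefore even this amount cannot be guaranteed with failure probability below $\frac12(2/e)^N$.

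At positive work rates, our hard priors live on a spherical cap. Let $h$ be the binary entropy and $d(\cdot\|\cdot)$ the binary relative entropy. For $\alpha\in(0,1)$, there is a unique $s_\alpha\in(0,1/2)$ such that

$$
q(s)=1-\frac{(1-s)^\alpha}{s_\alpha^\alpha+(1-s_\alpha)^\alpha}\qquad\text{satisfies}\qquad\int_0^{s_\alpha}\frac{ds}{q(s)}=1.\tag{4}
$$

The cap consists of the states within infidelity $s_\alpha$ of a pole. We set

$$
R(\alpha)=\int_0^{s_\alpha}\frac{h(q(s))}{q(s)}\,ds,\qquad E(\alpha)=\int_0^{s_\alpha}\frac{d(q(s)\|s)}{q(s)}\,ds,\tag{5}
$$

together with $\lambda=(1-\alpha)/\alpha$ and $\Lambda(\alpha)=\lambda R(\alpha)-E(\alpha)$. Appendix C constructs a process whose records have entropy at least $NR$. It also constructs two priors on the cap, one of which explains each typical record at a likelihood cost of at most about $NE$.

**Extracting work while hedging**—The matching protocol uses a tempered posterior, as in exponential-weights prediction [11]. Its accuracy is set by a power tilt, as in Campbell's source coding theorem [12]. Fix $\eta\in(0,1)$ and let $d\psi$ be the uniform probability measure. Round $k$ has three steps.

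1. Form $\pi_k(d\psi)\propto\prod_{j<k}p(\psi,\phi_j)^\eta\,d\psi$ and $M_k(\phi)=\big(\int p(\psi,\phi)^\eta\,\pi_k(d\psi)\big)^{1/\eta}$.
2. Choose $\psi_k$ to minimize $S_k=M_k(\psi_k)^\alpha+M_k(\psi_k^\perp)^\alpha$.
3. Extract work with $\epsilon_k=M_k(\psi_k^\perp)^\alpha/S_k$ and record $\phi_k$.

Appendix B shows by isoperimetry that a basis with small $S_k$ exists whatever the shape of the posterior.

**Main Results**—The following statements concern pure qubits and protocols of the form (1).

**Result 1 (reliability).** *For every $\alpha\in(0,1)$,*

$$
\lim_{N\to\infty}\frac1N\,L^*\big(N,e^{-NE(\alpha)}\big)=R(\alpha)\in(0,\ln2).
$$

*The values of $E(\alpha)$ fill the interval $(0,1-\ln2)$. For every exponent $E\ge1-\ln2$, the corresponding limit is $\ln2$.*

For example, $\alpha=1/2$ gives $E\approx0.187$ and $R\approx0.641$. At this exponent less than 8% of the free energy can be guaranteed.

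**Result 2 (all confidence levels).** *Let $m=\min\{N,\ln(N/\delta)\}$. For all sufficiently large $N$, uniformly in $0<\delta\le1/2$,*

$$
L^*(N,\delta)=\Theta\Big(m\ln\frac{eN}m\Big),\qquad\bar L^*(N,\delta)=\Theta\Big(m\ln\frac{eN}m\Big).\tag{6}
$$

*If $\ln N\ll\ln(1/\delta)\ll N$, then with $\kappa=e/(e-1)$,*

$$
L^*(N,\delta)=\frac{1+o(1)}{\ln\kappa}\,\ln\frac1\delta\;\ln\frac N{\ln(1/\delta)}.\tag{7}
$$

The constant is $1/\ln\kappa\approx2.18$.

**Result 3 (risk aversion).** *For every $\lambda>0$ and $\alpha=1/(1+\lambda)$,*

$$
\lim_{N\to\infty}\frac1N\ln\ \inf_{\rm protocols}\ \sup_\psi\ \mathbb E_\psi\,e^{\lambda L}=\Lambda(\alpha)>0.
$$

*As $\lambda\to0$, we have $\Lambda=(1-1/e)^{(1+o(1))/\lambda}$.*

An agent with utility $-e^{-\lambda\beta W}$ therefore loses an extensive amount of certainty-equivalent work for every $\lambda>0$. The loss per copy vanishes faster than any power of $\lambda$.

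**Conclusion and outlook**—The polylogarithmic dissipation of [6] can be reduced to (6) and no further within that family of protocols. At exponentially small failure probability it gives way to the extensive law (5). We have not treated non-projective single-copy instruments or a coherent memory, and $L$ does not include the cost of erasing the record. Extending the exact curve to qudits would require a substitute for the isoperimetric argument on the sphere.

## Appendix A: The trade-off curve

For $0<\sigma\le1/2$ define

$$
Z(\sigma)=\sigma^\alpha+(1-\sigma)^\alpha,\qquad q_\sigma(s)=1-\frac{(1-s)^\alpha}{Z(\sigma)},
$$

$$
J(\sigma)=\int_0^\sigma\frac{ds}{q_\sigma(s)},\qquad I(\sigma)=-\ln Z(\sigma)+\int_0^\sigma\ln\frac{Z(\sigma)q_\sigma(s)}{s^\alpha}\,ds.
$$

The function $Z$ is increasing, with $Z(0+)=1$.

**Lemma 1.**

1. *The equation $J=1$ has a unique root $s_\alpha\in(0,1/2)$. The functions $s_\alpha,R,E$ are positive and continuous in $\alpha$, and $R<\ln2$.*
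2. *We have $\min_\sigma I(\sigma)=-\alpha\Lambda(\alpha)<0$.*
3. *As $\alpha\to0$, we have $R\to\ln2$ and $E\to1-\ln2$.*
4. *As $\alpha\to1$, we have $\lambda\ln(1/s_\alpha)\to\ln\kappa$, and $q(zs_\alpha)/s_\alpha\to\kappa-1+z$ uniformly for $z\in[0,1]$. Moreover, $R\sim s_\alpha\ln(1/s_\alpha)$ and $E\sim s_\alpha\ln\kappa$.*

*Proof.* For $z\in[0,1]$,

$$
\frac{Z(\sigma)\,q_\sigma(z\sigma)}\sigma=\sigma^{\alpha-1}-\alpha\int_z^1(1-y\sigma)^{\alpha-1}dy.\tag{A1}
$$

The right side is positive and strictly decreasing in $\sigma$, and it diverges uniformly as $\sigma\to0$. Hence $J(\sigma)=\int_0^1\sigma\,dz/q_\sigma(z\sigma)$ increases strictly from $0$. Also $J(1/2)>1$, because $q_{1/2}(s)<1/2$ for $s<1/2$. This gives a unique root, continuous in $\alpha$. The rest of item 1 follows from (5), since $ds/q(s)$ is a probability measure on $[0,s_\alpha]$.

The integrand of $I$ vanishes at $s=\sigma$, so $I'=(J-1)Z'/Z$. As $I(0+)=0$, the minimum is negative and attained at $s_\alpha$. With $Z=Z(s_\alpha)$ and $q=q(s)$,

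$$
(1-\alpha)h(q)-\alpha\,d(q\|s)=\ln Z-q\ln\frac{Zq}{s^\alpha}.
$$

Integrating against $ds/q$ gives $\alpha\Lambda=-I(s_\alpha)$.

As $\alpha\to0$ at fixed $\sigma$, we have $J(\sigma)\to2\sigma$. Thus $s_\alpha\to1/2$ and $q\to1/2$ uniformly. It follows that $R\to\ln2$ and $E\to2\int_0^{1/2}d(\frac12\|s)\,ds=1-\ln2$.

For item 4, fix $c>1$ and take $\sigma=c^{-1/(1-\alpha)}$. Then $Z(\sigma)\to1$ and (A1) tends uniformly to $c-1+z$. So $J(\sigma)\to\ln\frac c{c-1}$, which equals $1$ exactly at $c=\kappa$. Monotonicity of $J$ gives $s_\alpha^{\alpha-1}\to\kappa$, and hence the first two claims. The claim for $R$ follows from $h(q)/q=\ln(1/q)+O(1)$. Finally,

$$
\frac E{s_\alpha}\to\int_0^1\Big[\ln\frac{\kappa-1+z}z-\frac{\kappa-1}{\kappa-1+z}\Big]dz=\ln\kappa.\qquad\square
$$

## Appendix B: The tempered protocol

### 1. Potentials on the Bloch sphere

Let $\chi$ be uniform on the circle of states at infidelity $t$ from $\psi$, and put $p=p(\psi,\phi)$. Then $p(\chi,\phi)=|\sqrt{(1-t)p}+e^{i\vartheta}\sqrt{t(1-p)}|^2$ with $\vartheta$ uniform. Jensen's formula gives

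$$
\mathbb E\ln p(\chi,\phi)=\ln\max\{(1-t)p,\ t(1-p)\}\ \ge\ \ln(1-t)+\ln\max\{p,t\}.\tag{B1}
$$

We also use that the infidelity of a uniformly random state from a fixed state is uniform on $[0,1]$.

**Theorem 2.** *For every prior $\pi$ and every $\alpha\in(0,1)$,*

$$
\inf_\phi\Big[e^{\alpha U_\pi(\phi)}+e^{\alpha U_\pi(\phi^\perp)}\Big]\le e^{\alpha\Lambda(\alpha)}.
$$

*Proof.* *Smoothing.* Replace $\psi\sim\pi$ by a state $\chi$ with conditional density $(j+1)p(\psi,\chi)^j$. By (B1), the new potential is at least $U_\pi-1/(j+1)$. Rotation-invariant kernels on the sphere commute, so it equals $(j+1)\int p(\phi,\chi)^jU_\pi(\chi)\,d\chi$. This is a polynomial in the Bloch vector of $\phi$. Since $j$ is arbitrary, it suffices to treat polynomial potentials $U$.

By (B1), the mean of $U$ on the circle at infidelity $t$ from $\phi$ is at least $U(\phi)+\ln(1-t)$. This mean is $U(\phi)+t\nabla^2U(\phi)+o(t)$, so $\nabla^2U\ge-1$ on the unit sphere.

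*Rearrangement.* Let $U^*$ be the increasing rearrangement of $U$ on $[0,1]$, and let $g(s)=U^*(s)-\ln s$. Since $\int U\,d\phi=-1$, we have $\int_0^1g=0$. We show that $g$ is continuous and nonincreasing, using the level-set argument of [13,14].

This is clear if $U$ is constant. Otherwise $U$ has null level sets and finitely many critical values. The normalized area $\mu(y)$ of $\{U<y\}$ is then continuous and strictly increasing on the range of $U$. At a regular value $y$, the coarea formula and the divergence theorem give

$$
\oint_{U=y}|\nabla U|^{-1}=4\pi\mu'(y),\qquad\oint_{U=y}|\nabla U|=-\int_{U>y}\nabla^2U\le4\pi(1-\mu(y)).
$$

By the spherical isoperimetric inequality, the squared length of $\{U=y\}$ is at least $16\pi^2\mu(1-\mu)$. Cauchy–Schwarz now gives $\mu'\ge\mu$. So $y-\ln\mu(y)$ is nonincreasing, as required.

*Antipodal pairs.* Let $e^V$ be the infimum in the theorem, and fix $s\in(0,1/2]$. The closed sets $\{\phi:U(\phi)\le U^*(1-s)\}$ and $\{\phi:U(\phi^\perp)\le U^*(s)\}$ have total normalized area at least one. If they were disjoint, connectedness would leave a nonempty open complement. So they intersect. With $A(s)=e^{\alpha g(1-s)-V}$ and $B(s)=e^{\alpha g(s)-V}$, we obtain

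$$
(1-s)^\alpha A+s^\alpha B\ge1,\qquad(1-s)^\alpha A\ge s^\alpha B,\qquad\int_0^{1/2}\ln(AB)\,ds=-V.\tag{B2}
$$

Moreover, $A$ is nondecreasing, $A\le B$, and $A(1/2)=B(1/2)$.

If $A(0+)\ge1$, then $V\le0$ and we are done. Otherwise, since $A(1/2)Z(1/2)\ge1$, there is $\sigma\in(0,1/2]$ with $A(\sigma)Z(\sigma)=1$. For $s\ge\sigma$ we have $AB\ge Z(\sigma)^{-2}$. For $s<\sigma$, the number $Y=(1-s)^\alpha A(s)$ lies in $[1/2,\,1-q_\sigma(s)]$. Therefore

$$
s^\alpha(1-s)^\alpha AB\ge Y(1-Y)\ge q_\sigma(1-q_\sigma),\qquad\text{that is,}\qquad AB\ge\frac1{Z(\sigma)^2}\cdot\frac{Z(\sigma)q_\sigma(s)}{s^\alpha}.
$$

Integrating and applying Lemma 1 gives $-V\ge I(\sigma)\ge-\alpha\Lambda$. $\square$

### 2. Cumulative dissipation

For any rule choosing the bases, the power means telescope:

$$
\Phi(x):=\prod_kM_k(\phi_k)=\Big(\int P_\chi(x)^\eta\,d\chi\Big)^{1/\eta}.
$$

By (B1) and convexity, the mean of $P_\chi(x)^\eta$ on the circle at infidelity $t$ from $\psi$ is at least $(1-t)^{\eta N}P_\psi(x)^\eta$. Integration over $t$ gives

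$$
P_\psi(x)\le(N+1)^{1/\eta}\,\Phi(x)\qquad\text{for every }\psi.\tag{B3}
$$

**Theorem 3.** *Fix $\alpha\in(0,1)$. With $\eta=N^{-1/2}$, the protocol of the main text satisfies*

$$
\sup_\psi\mathbb E_\psi e^{\lambda L}\le\exp\big(N\Lambda(\alpha)+O(\sqrt N\ln^2N)\big).
$$

*Proof.* Let $\pi_k'$ be obtained by moving $\psi\sim\pi_k$ to a uniform point at infidelity $\eta$ from it. Hoeffding's lemma for $\ln\max\{p,\eta\}\in[\ln\eta,0]$, followed by (B1), gives

$$
\ln M_k(\phi)\le U_{\pi_k'}(\phi)+\omega,\qquad\omega=\tfrac18\eta\ln^2\eta-\ln(1-\eta).
$$

By Theorem 2, $S_k\le e^{\alpha(\Lambda+\omega)}$. The choice of $\epsilon_k$ gives $e^{-L}=\Phi^\alpha/\prod_kS_k$, so $\Phi\le e^{-L/\alpha}e^{N(\Lambda+\omega)}$. Since $\lambda-1/\alpha=-1$, Eqs. (2) and (B3) yield

$$
\mathbb E_\psi e^{\lambda L}\le(N+1)^{1/\eta}e^{N(\Lambda+\omega)}.\qquad\square
$$

## Appendix C: The matching lower bound

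Fix $\alpha$ and write $q_0=q(0)$, $q_1=q(s_\alpha)$ and $h_1=h(q_1)$. On $[0,s_\alpha]$ the function $q$ is increasing and convex, and

$$
s\le\frac{s^\alpha}{Z(s)}\le q(s)\le q_1<\frac12,\qquad q'=\alpha\,\frac{1-q}{1-s}\le\alpha,\qquad h'(q_1)=\alpha h'(s_\alpha).\tag{C1}
$$

Here $h'(v)=\ln\frac{1-v}v$. We repeatedly use the identity $h(v)-vh'(v)=-\ln(1-v)$.

### 1. Two priors on a cap

Consider a prior invariant under rotations about $|0\rangle$, whose infidelity $t$ from $|0\rangle$ is at most $s_\alpha$. Label each basis $\{\phi^{\rm n},\phi^{\rm s}\}$ so that $s:=|\langle0|\phi^{\rm s}\rangle|^2\le1/2$. By (B1),

$$
U(\phi^{\rm n})=c+\ln(1-s),\qquad U(\phi^{\rm s})=c+\ln(1-s)+u(s),
$$

where $c=\mathbb E\ln(1-t)$ and $u(s)=\mathbb E\max\{-h'(s),-h'(t)\}$. If $\phi^{\rm s}$ is drawn with probability $v$, the mean logarithmic ratio of the outcome probability to $e^U$ is

$$
\mathcal D(v,s)=-h(v)-v\,u(s)-\ln(1-s)-c.
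$$

Every such prior satisfies

$$
\int_0^{s_\alpha}\mathcal D(q(s),s)\,\frac{ds}{q(s)}=E.\tag{C2}
$$

Indeed, $\mathcal D(v,s)=d(v\|s)-v\,\mathbb E[h'(s)-h'(t)]_+-c$, and $\int_0^t[h'(s)-h'(t)]\,ds=-\ln(1-t)$. By (4), the last two terms cancel in the integral.

**Lemma 4.** *There are two such priors $\pi_-,\pi_+$ and numbers $\lambda_-=0<\lambda_+$ for which*

$$
\mathcal D_\pm(q(s),s)=E+\lambda_\pm\big(h(q(s))-R\big)\qquad(s\le s_\alpha),\tag{C3}
$$

$$
\mathcal D_\pm(\max\{q_1,s\},s)\le E+\lambda_\pm(h_1-R)\qquad(s\ge s_\alpha),\tag{C4}
$$

$$
\mathcal D_+(q_1,s)\le E+\lambda_+(h_1-R)\qquad(s\le s_\alpha).\tag{C5}
$$

*Proof.* Put $\Delta=q_1-q_0$, $\gamma=h'(q_1)$, and

$$
b_-=\alpha-1,\qquad b_+=\frac\Delta{2(1-q_0)q_1\gamma},\qquad\lambda_\pm=\frac{1-\alpha+b_\pm}\alpha.
$$

Define

$$
f(v)=\frac{1-v}v\big(h_1+\ln(1-v)\big),\qquad F_\pm(s)=\frac s{q(s)}\big[1-b_\pm f(q(s))\big].
$$

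The function $f$ is positive and decreasing on $[q_0,q_1]$, with $f(q_1)=(1-q_1)\gamma$. We define $\pi_\pm$ by $\Pr[t\le s]=F_\pm(s)$ for $s<s_\alpha$, placing the remaining mass at $t=s_\alpha$. We must first check that $F_\pm$ are nondecreasing with values in $[0,1]$.

*The prior $\pi_-$.* With $y=h'(s_\alpha)>\gamma$, Eq. (C1) gives

$$
\frac{q_1}{s_\alpha}=q_1+(1-q_1)e^{(1-\alpha)y}>1+(1-\alpha)f(q_1).
$$

Thus $F_-(s_\alpha)<1$. For $s>0$ put $z=s/q\in(0,1]$. From $f'(v)=-f(v)/[v(1-v)]-1/v$ we obtain

$$
\frac{sF_-'}{F_-}=1-\frac{\alpha z}{1-s}\Big[2-q-\frac z{F_-}\big(1-(1-\alpha)(1-q)\big)\Big].
$$

Wherever $F_-\le1$, the square bracket is at most $(1-q)(1+(1-\alpha)z)+1-z$. Its product with $\alpha z$ is then at most

$$
\alpha(2-\alpha)z(1-q)+(1-z)<z(1-q)+(1-z)=1-s.
$$

So $F_-'>0$ wherever $F_-\le1$. A last point with $F_-=1$ would therefore contradict $F_-(s_\alpha)<1$. Hence $F_-$ stays below one and is increasing.

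*The prior $\pi_+$.* By (4), Cauchy–Schwarz and convexity of $q$,

$$
s_\alpha^2\le\int_0^{s_\alpha}q\,ds\le s_\alpha(q_0+\Delta/2).
$$

Also $\Delta\le\alpha s_\alpha$ by (C1). It follows that

$$
\gamma\Big(q_0+\frac\Delta2\Big)\ge\alpha s_\alpha h'(s_\alpha)\ge\Delta\,h'\Big(q_1-\frac\Delta2\Big)\ge\Delta\Big(\gamma+\frac\Delta{2q_1(1-q_1)}\Big).
$$

Since $h_1+\ln(1-q_0)\le q_1\gamma+\Delta/(1-q_1)$, this gives

$$
b_+f(q_0)\le\frac1{2q_0\gamma}\Big(\Delta\gamma+\frac{\Delta^2}{q_1(1-q_1)}\Big)\le1.
$$

By (C1), $sq'\le q$, so $s/q$ is nondecreasing. Thus $F_+$ is a product of two nondecreasing functions with values in $[0,1]$.

*The three relations.* We have $u_\pm=-h'$ on $[s_\alpha,1/2]$, and $s(1-s)u_\pm'=F_\pm$ on $(0,s_\alpha)$. Differentiation and (C1) verify that the solution is

$$
\alpha u_\pm(s)=-h'(q)+b_\pm\frac{h_1-h(q)}q,\qquad q=q(s),\quad s\le s_\alpha.\tag{C6}
$$

Substitute this and $\alpha\ln(1-s)=\ln(1-q)+\ln Z(s_\alpha)$ into $\mathcal D_\pm$. The result is $\mathcal D_\pm(q,s)=\lambda_\pm h(q)+\text{const}$. Equation (C2) fixes the constant, proving (C3).

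For $s\ge s_\alpha$ we have $\mathcal D_\pm(v,s)=d(v\|s)-c_\pm$, and $d(\max\{q_1,s\}\|s)\le d(q_1\|s_\alpha)$. So (C4) follows from (C3) at $s_\alpha$.

Finally, (C3) and (C6) give

$$
\alpha\big[\mathcal D_+(q_1,s)-E-\lambda_+(h_1-R)\big]=d(q_1\|q)-b_+\frac{q_1}q\big(h_1-h(q)\big).
$$

This is nonpositive, because $q_0\le q\le q_1<1/2$ implies

$$
d(q_1\|q)\le\frac{(q_1-q)^2}{2q(1-q)}\le\frac{(q_1-q)\Delta}{2q(1-q_0)}=b_+\frac{q_1}q\,\gamma(q_1-q)\le b_+\frac{q_1}q\big(h_1-h(q)\big).\qquad\square
$$

### 2. Probability of large dissipation

We use the change-of-measure method for error exponents [15]. The reference process must be adaptive here, because the agent can influence its entropy through the choice of bases. By (2), every distribution $Q$ on records satisfies

$$
Q[L\le y]\le Q[-\ln Q(x)\le y']+e^{y-y'}.\tag{C7}
$$

**Theorem 5.** *For all $\alpha_0,\xi\in(0,1)$ there is $C_0$ with the following property. If $\alpha\in[\alpha_0,1)$ and $NE(\alpha)\ge C_0$, then for every protocol some pure $\psi$ satisfies*

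$$
\Pr_\psi\big[L>(1-\xi)NR(\alpha)\big]\ge e^{-(1+\xi)NE(\alpha)}.
$$

*Proof.* Fix a deterministic protocol, and let $s_k$ be the parameter of its basis in round $k$. We define $Q$ by giving $\phi_k^{\rm s}$ conditional probability $v_k$. Write $H_k=h(\min\{v_k,q_1\})$.

- If $s_k>s_\alpha$, set $v_k=\max\{q_1,s_k\}$.
- If $s_k\le s_\alpha$, set $v_k=q(s_k)$, provided this keeps $\sum_{j\le k}(h_1-H_j)\le N(h_1-R)$. Otherwise set $v_k=q_1$ and call the round an *override*.

Since $R\le h_1$, every record has $\sum_kh(v_k)\ge\sum_kH_k\ge NR$. If a record has no override, (C3) and (C4) give $\sum_k\mathcal D_-(v_k,s_k)\le NE$. If it has an override, then $\sum_kH_k<NR+h_1$, and we apply (C3)–(C5) to $\pi_+$. In either case,

$$
\min_\pm\sum_k\mathcal D_\pm(v_k,s_k)\le NE+\lambda_+h_1.\tag{C8}
$$

Next we control fluctuations. We have

$$
\ln Q(x)-\sum_kU_{\pi_\pm}(\phi_k)=\sum_k\mathcal D_\pm(v_k,s_k)+X_\pm,\tag{C9}
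$$

where

$$
X_\pm=\sum_k\big(v_k-\mathbf 1[\phi_k=\phi_k^{\rm s}]\big)\big(h'(v_k)+u_\pm(s_k)\big)
$$

is a sum of martingale differences under $Q$. The second factor vanishes if $s_k\ge q_1$. Otherwise $v_k\in[q_0,q_1]$ and $u_\pm(s_k)\in[u_-(0),-h'(q_1)]$. By (C6) and concavity of $h$, the absolute value of this factor is then at most

$$
h'(q_0)-h'(q_1)+\lambda h'(q_0)\,q_1/q_0.
$$

By Lemma 1, this expression is continuous in $\alpha$ and has a finite limit as $\alpha\to1$. The same holds for $\lambda_+$, $q_1/E$ and $E/q_0$. Hence there is $C=C(\alpha_0)$ such that

$$
\mathbb E_QX_\pm^2\le CNE,\qquad\lambda_+h_1\le C,\qquad q_0\ge E/C.
$$

The increments $Y_k$ of $-\ln Q$ have conditional means $h(v_k)$ and lie in $[0,B]$, where $B=\ln(1/q_0)$. Use $e^{-\theta Y_k}\le1-\theta(1-\theta B/2)Y_k$ with $\theta=\xi/B$. The resulting exponential supermartingale, together with (C7), gives

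$$
Q[L\le(1-2\xi)NR]\le e^{-\xi^2NR/(2B)}+e^{-\xi NR}.
$$

Since $R\ge h(q_0)\ge q_0B$, the right side is small when $NE$ is large. By Chebyshev's inequality, for large $C_0$ the event

$$
L>(1-2\xi)NR,\qquad|X_-|\le\xi NE,\qquad|X_+|\le\xi NE
$$

has $Q$-probability at least $1/2$. By (3), (C8) and (C9), its probability under the prior $(\pi_-+\pi_+)/2$ is at least

$$
\tfrac14e^{-(1+\xi)NE-C}\ge e^{-(1+2\xi)NE}.
$$

Replacing $\xi$ by $\xi/2$ completes the proof. $\square$

### 3. Proofs of Results 1 and 3

Theorems 3 and 5 give the limit in Result 3. Applying Theorem 3 at $\alpha'$ and Theorem 5 at $\alpha$ also gives, with $\lambda'=(1-\alpha')/\alpha'$,

$$
\lambda'R(\alpha)-E(\alpha)\le\Lambda(\alpha')=\lambda'R(\alpha')-E(\alpha').\tag{C10}
$$

As $\lambda\to0$, Lemma 1 yields $\Lambda\le\lambda R=\kappa^{-(1+o(1))/\lambda}$. For the reverse bound, exchange $\alpha$ and $\alpha'$ in (C10) and take $\lambda'=\lambda/(1+\xi)$. Since $\Lambda(\alpha')>0$,

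$$
\Lambda(\alpha)\ge(\lambda-\lambda')R(\alpha')=\kappa^{-(1+\xi+o(1))/\lambda}.
$$

As $\xi>0$ is arbitrary, Result 3 follows.

For Result 1, Theorem 3 and Markov's inequality give $\Pr_\psi[L>N(R+\xi)]\le e^{-NE-\lambda\xi N+o(N)}$. This proves the upper bound. Conversely, let $0<R'<R(\alpha)$. By Lemma 1, $R'=R(\alpha')$ for some $\alpha'$, and (C10) shows that $E(\alpha')<E(\alpha)$. Theorem 5 at $\alpha'$, with $\xi\to0$, gives $\liminf L^*/N\ge R'$.

Letting $\alpha\to0$ in (C10) shows that $E(\alpha')<1-\ln2$ for every $\alpha'$. So the range of $E$ is exactly $(0,1-\ln2)$. For exponents $E\ge1-\ln2$, monotonicity in $\delta$ gives $\liminf L^*/N\ge\ln2$. The choice $\epsilon_k\equiv1/2$ attains this value. $\square$

## Appendix D: Dissipation at every confidence level

### 1. Upper bounds in Result 2

The error term in Theorem 3 is too large for Result 2. We keep the tempered posterior, fix $\eta\le1/20$, and change the control rule.

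Let the mean state of $\pi_k$ have eigenvalues $1-w\ge w>0$ and leading eigenvector $\chi$. If $\phi$ has infidelity $s$ from $\chi$, its mean miss probability is

$$
\bar p(\phi):=\int p(\psi,\phi^\perp)\,\pi_k(d\psi)=w+s(1-2w).
$$

Call the round *fine* if $w\le\eta$ and *coarse* otherwise. Put $\kappa_\eta=\kappa(1-2\eta)e^{-3\eta}>1$.

**Lemma 6.** *In a fine round, some $\phi$ satisfies $M_k(\phi)+\kappa_\eta M_k(\phi^\perp)\le1$. In a coarse round, some $\phi$ satisfies $M_k(\phi)+M_k(\phi^\perp)\le e^{-\zeta}$, where $\zeta>0$ depends only on $\eta$.*

*Proof.* The power-mean inequality gives $M_k(\phi)\le1-\bar p(\phi)$.

In a fine round, draw $\phi$ uniformly from the cap $s\le\sigma:=(e-1)w$. Independently draw $\psi\sim\pi_k$, and put $T=p(\psi,\phi^\perp)/\bar p(\phi)$. The infidelity $t$ of $\psi$ from $\chi$ has mean $w$. By (B1),

$$
\mathbb E\ln p(\psi,\phi^\perp)\le\mathbb E\,\frac1\sigma\int_0^\sigma\ln\max\{s,t\}\,ds\le\ln\sigma-1+\frac1{e-1}.
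$$

Since $\bar p\ge(1-2\eta)(w+s)$, we also have $\mathbb E\ln\bar p\ge\ln(1-2\eta)+\ln w+\frac1{e-1}$. Hence

$$
\mathbb E\ln T\le-\ln\big(\kappa(1-2\eta)\big).
$$

Further, $\mathbb ET=1$, and $\bar p\le ew$ gives $\Pr[T\le y]\le\kappa y$. Thus $\mathbb E[\ln^2T;\,T<1]\le2\kappa$. The quantity $e^{\eta z}-1-\eta z$ is at most $\eta^2e^z$ for $z\ge0$, and at most $\eta^2z^2/2$ for $z<0$. Therefore

$$
\mathbb ET^\eta\le1+\eta\,\mathbb E\ln T+3\eta^2\le\kappa_\eta^{-\eta}.
$$

So some $\phi$ has $\kappa_\eta M_k(\phi^\perp)\le\bar p(\phi)$, proving the first claim.

In a coarse round, average over the whole sphere. Strict concavity gives

$$
\int M_k(\phi^\perp)^\eta\,d\phi=\int_0^1s^\eta ds<\int_0^1\big(\eta+s(1-2\eta)\big)^\eta ds\le\int\bar p(\phi)^\eta\,d\phi.
$$

So some $\phi$ has $M_k(\phi^\perp)\le c_\eta\bar p(\phi)$, where $c_\eta<1$ depends only on $\eta$. Since $\bar p\ge\eta$, we may take $e^{-\zeta}=1-(1-c_\eta)\eta$. $\square$

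If $m>N/3$, the choice $\epsilon_k\equiv1/2$ already gives the upper bounds in (6). Otherwise choose $\psi_k$ by Lemma 6. Use $\epsilon_k=m/N$ in fine rounds and $\epsilon_k=1/3$ in coarse rounds.

Let $K$ count the fine rounds with outcome $\psi_k^\perp$, and let $K'$ count the coarse rounds. Summing over outcomes from the last round backwards gives $\sum_x\Phi(x)\kappa_\eta^Ke^{\zeta K'}\le1$. By (B3) and Markov's inequality, with probability at least $1-\delta$,

$$
K\ln\kappa_\eta+\zeta K'\le m_\eta:=\ln\frac1\delta+\frac{\ln(N+1)}\eta.
$$

On this event,

$$
L\le\frac{m_\eta}{\ln\kappa_\eta}\ln\frac Nm+\frac{m_\eta\ln3}\zeta+2m.
$$

Taking $\eta=1/20$ proves the upper bound on $L^*$ in (6). In the regime of (7), we have $m_\eta\sim m\sim\ln(1/\delta)$ and $N/m\to\infty$. Letting $N\to\infty$ and then $\eta\to0$ proves the upper bound in (7).

For $\bar L$, note that $0\le\ell_k\le B:=\ln(N/m)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E_\psi e^{(\bar L/2-L)/B}\le1$. Hence $\bar L\le2L+2B\ln(1/\delta)$ except with probability $\delta$. Running the argument with $\delta/2$ proves the remaining upper bound.

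### 2. Lower bounds in Result 2

*The constant in (7).* Choose $\alpha$ with $NE(\alpha)=(1-\xi)\ln(1/\delta)$. Then $\alpha\to1$, and Lemma 1 gives $R\sim E\ln(1/E)/\ln\kappa$. Theorem 5 shows that $L^*\ge(1-\xi)NR$ for large $N$. Now let $\xi\to0$.

*Equation (6) for $\delta\le1/N$.* Here $\ln N\le m\le2\ln(1/\delta)$. Choose $\alpha$ with $NE(\alpha)=cm$, where $c\le1/4$ is a small absolute constant. By Lemma 1, we can choose $c$ so that $\alpha\ge1/2$ and $R\ge E\ln(1/E)$. Theorem 5 with $\xi=1/2$ gives $L^*\ge\frac c2m\ln(eN/m)$.

For $\bar L$, take two states $\psi,\psi'$ with infidelity $t=m/(8N)$. With $S$ the von Neumann entropy, every $\rho$ satisfies

$$
\mathrm D(\psi\|\rho)+\mathrm D(\psi'\|\rho)\ge2S\Big(\frac{\psi+\psi'}2\Big)\ge2h(t/4).
$$

On each record, one of the two states therefore has $\bar L\ge Nh(t/4)$. The Helstrom bound gives

$$
\sum_x\min\{P_\psi(x),P_{\psi'}(x)\}\ge1-\sqrt{1-(1-t)^N}\ge\tfrac12\sqrt\delta.
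$$

Averaged over the two states, $\bar L\ge Nh(t/4)$ has probability at least $\sqrt\delta/4>\delta$. Since $Nh(t/4)=\Omega(m\ln(eN/m))$, the bound follows.

*Equation (6) for $1/N<\delta\le1/2$.* It suffices to prove a bound of order $\ln^2N$. Let $P=\int P_\psi\,d\psi$. In terms of bosonic creation operators,

$$
P(\phi_1,\dots,\phi_k)=\frac{\|a^\dagger(\phi_k)\cdots a^\dagger(\phi_1)|{\rm vac}\rangle\|^2}{(k+1)!}.
$$

Since $a(\phi)a^\dagger(\phi)\ge1$, each outcome in round $k$ has conditional probability at least $1/(k+1)$. This is an instance of Marcus's permanent inequality [16]. With $\theta=1/\ln N$, it implies

$$
\sum_xP(x)^{1+\theta}\le\prod_{j=2}^{N+1}\big(1-j^{-1}+j^{-1-\theta}\big)=O(N^{-1/e}).
$$

Markov's inequality gives $P[-\ln P(x)\le\frac13\ln^2N]=O(N^{1/3-1/e})=o(1)$. By (C7), $P[L\le\frac14\ln^2N]=o(1)$, uniformly over protocols. This proves the bound on $L^*$.

Finally, put $z=\frac1{16}\ln^2N$. For fixed $\psi$, stop just before the running sum of the conditional means of the $\ell_k$ would exceed $z$. The stopped value of $L$ has mean at most $z$, so $\Pr_\psi[L>4z,\ \bar L\le z]\le1/4$. Averaging over $\psi$ gives $\Pr[\bar L>z]\ge3/4-o(1)>\delta$. Thus $\bar L^*\ge z$, which completes the proof of Result 2. $\square$
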